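# Co-weakening and the Size of Finitary Representations of Proof Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espírito Santo, Matthes and Pinto showed that the solution space of every sequent of intuitionistic implicational logic is denoted by a finite λ-term with sums, greatest fixed points and co-contraction. We determine how large such terms must be and show how to make them small. For sequents of size $n$, the worst-case size of a smallest term in their calculus is $2^{\Theta(n^2\log n)}$. We extend the calculus with explicit substitutions of sums of variables for variables. The main result is that every solution space is then denoted by a term of size $O(n)$, with unary fixed points and no sharing of subterms. Here a variable or a formula annotation counts as one symbol.

The term substitutes the empty sum, an operation called co-weakening, exactly once. This use cannot be avoided. Without it the worst-case size is $2^{\Theta(n^2)}$, and it is still $2^{\Theta(n)}$ if simultaneous equations are allowed. All lower bounds hold even for representations that only have to produce the right finite proofs.

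## 1 Introduction

A search for a proof makes choices, and some choices lead to infinite runs. In the approach of Espírito Santo, Matthes and Pinto [9], all choices and all runs for a sequent are collected in one infinite λ-term with sums, its *solution space*. Their main theorem says that, for intuitionistic implication, this object is denoted by a finite term with fixed-point operators. Later work decides inhabitation problems by recursion over that term [10] and extends the representation to polarized logic [12]. It is therefore natural to ask how large the term is, and how large it has to be.

Three things make it large. Hypotheses with the same formula give separate alternatives, each with its own copy of the remaining search. A term is a tree, so a sequent reached along many paths is represented many times. Finally, co-contraction, the operation that closes loops in [9], only relates contexts with the same set of formulas, and there may be exponentially many such sets. Automata for proof search avoid these costs by combining a transition graph with a store [16]. The question is whether a single term can avoid them.

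We show that it can, if sums of variables may be substituted for variables in subterms. A sum with several summands gives co-contraction. The empty sum deletes all alternatives headed by the variable, and is called *co-weakening*. In the extended calculus, every implicational sequent of size $n$ has a representation of size $O(n)$, with annotations counted as single symbols (Theorem 10). The term denotes exactly the solution space, including its infinite and failing branches. The main step is to simulate simultaneous fixed points by unary ones at linear cost, using a telescoping product of permutations of variables.

We also determine what each restriction costs (Theorem 20):

| Representation | Worst-case size |
|---|---|
| terms of [9] | $2^{\Theta(n^2\log n)}$ |
| terms with substitutions, without co-weakening | $2^{\Theta(n^2)}$ |
| systems of equations with substitutions, without co-weakening | $2^{\Theta(n)}$ |
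| terms with substitutions, with co-weakening | $\Theta(n)$ |

In particular, no better construction inside the calculus of [9] can gain more than a constant factor in the worst-case exponent.

Section 2 recalls solution spaces and the theorem of [9]. Section 3 introduces the extended calculus and obtains the linear representation, first for Horn sequents and then for full implication. Section 4 treats representations without co-weakening. Section 5 discusses related and future work.

## 2 Background

We work in the cut-free implicational fragment of Herbelin's LJT [14], as presented in [9]. Every formula has the form $A_1\supset\cdots\supset A_k\supset p$, written $\vec A\supset p$, with *arguments* $A_i$ and atomic *target* $p$. A context $\Gamma$ is a finite set of declarations $x:A$ of distinct variables, and $|\Gamma|$ is the set of its formulas. The *size* of a sequent $\Gamma\Rightarrow C$ is its number of atom occurrences.

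Proof terms are given by $t::=\lambda x^A.t\mid y\langle t_1,\dots,t_k\rangle$ and are typed by

$$
\frac{\Gamma,x:A\vdash t:B}{\Gamma\vdash\lambda x^A.t:A\supset B}
\qquad\qquad
\frac{(y:\vec B\supset p)\in\Gamma\qquad \Gamma\vdash t_j:B_j\ \text{ for all }j}{\Gamma\vdash y\langle t_j\rangle_j:p}\ .
$$

A *proof* of $\Gamma\Rightarrow C$ is a finite $t$ with $\Gamma\vdash t:C$, taken up to α-conversion.

*Böhm forests* are generated coinductively by

$$
F::=_{co}\lambda x^A.F\mid E_1+\cdots+E_m\qquad\qquad E::=_{co}y\langle F_1,\dots,F_k\rangle
$$

with $m,k\ge0$. The $E$ are *alternatives*, $y$ is the *head*, and the empty sum is $\mathbb O$. Forests have finitely many free variables and are taken up to α-conversion [15] and the order of summands. In [9], repeated summands are identified as well. Our constructions are correct with or without that identification, and our lower bounds do not depend on it.

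Write $F\equiv_dG$ if $F$ and $G$ agree up to depth $d$, where each abstraction and each alternative counts as one level. Thus $\equiv_0$ relates all forests, and $F=G$ iff $F\equiv_dG$ for all $d$. As usual for infinite trees [2], the forests whose free variables lie in a fixed finite set form a complete metric space for this notion of approximation.

The *finite members* of a forest are defined inductively. The term $\lambda x^A.t$ is a member of $\lambda x^A.F$ if $t$ is a member of $F$. The term $y\langle t_j\rangle_j$ is a member of a sum if the sum has a summand $y\langle F_j\rangle_j$ such that each $t_j$ is a member of $F_j$.

The *solution space* of a sequent is defined corecursively by

$$
\mathcal S(\Gamma\Rightarrow\vec A\supset p)=\lambda\vec x^{\vec A}.\sum_{(y:\vec B\supset p)\in\Delta}y\langle\mathcal S(\Delta\Rightarrow B_j)\rangle_j,
\qquad\Delta=\Gamma,\vec x:\vec A. \tag{1}
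$$

Its finite members are exactly the proofs of the sequent [9, Corollary 13].

We call the finitary terms of [9] *basic terms*. They are given inductively by

$$
N::=\lambda x^A.N\mid\mathsf{gfp}\,X^{\Theta\Rightarrow p}.E_1+\cdots+E_m\mid X^{\Delta\Rightarrow p}
\qquad\qquad E::=y\langle N_1,\dots,N_k\rangle .
$$

A $\mathsf{gfp}$ denotes the unique fixed point $F$ of its body. An occurrence $X^{\Delta\Rightarrow p}$ bound by $\mathsf{gfp}\,X^{\Theta\Rightarrow p}$ is required to satisfy $\Theta\subseteq\Delta$ and $|\Theta|=|\Delta|$. It denotes the *co-contraction* $[\Delta/\Theta]F$. This operation distributes over sums and satisfies

$$
[\Delta/\Theta](\lambda x^A.F)=\lambda x^A.[\Delta,x:A/\Theta,x:A]F,
\qquad
[\Delta/\Theta](y\langle F_j\rangle_j)=\sum_w w\langle[\Delta/\Theta]F_j\rangle_j .
$$

Here $w$ ranges over the variables of type $B$ in $\Delta$ if $(y:B)\in\Theta$, and $w=y$ if $y$ is not declared in $\Theta$. In the variant of [10], the contexts are not extended under an abstraction, and for $(y:B)\in\Theta$ the range of $w$ consists of $y$ and the variables of type $B$ in $\Delta\setminus\Theta$. Our results on basic terms hold for both versions.

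Let $\Xi$ be a list of fixpoint variables with their sequents, and let $\Delta=\Gamma,\vec x:\vec A$. If $\Xi$ contains some $X:(\Theta\Rightarrow p)$ with $\Theta\subseteq\Gamma$ and $|\Theta|=|\Delta|$, put $\mathcal F(\Gamma\Rightarrow\vec A\supset p;\Xi)=\lambda\vec x^{\vec A}.X^{\Delta\Rightarrow p}$. Otherwise put

$$
\mathcal F(\Gamma\Rightarrow\vec A\supset p;\Xi)=\lambda\vec x^{\vec A}.\mathsf{gfp}\,Y^{\Delta\Rightarrow p}.\sum_{(y:\vec B\supset p)\in\Delta}y\langle\mathcal F(\Delta\Rightarrow B_j;\ \Xi,Y:(\Delta\Rightarrow p))\rangle_j .
$$

Throughout, a term is *closed* if it has no free fixpoint variables.

**Theorem 1 ([9, Lemma 23 and Theorem 24]).** *For every sequent $\sigma$, the recursion for $\mathcal F(\sigma;\Xi)$ with $\Xi$ empty terminates. The result $\mathcal F(\sigma)$ is a closed basic term that denotes $\mathcal S(\sigma)$, sums being read as sets.*

For $\sigma=(\Gamma\Rightarrow C)$, let $\mathcal H$ be the least set of formulas that contains $|\Gamma|$ and the arguments of $C$, and that contains the arguments of every $B_j$ whenever it contains $\vec B\supset p$. Every context met while unfolding $\mathcal S(\sigma)$ has its formulas in $\mathcal H$.

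**Lemma 2 (Counting hypotheses).** *Let $\sigma$ have size $n$. Each of the following sets has at most $n$ elements:*

1. *the set $\mathcal H$;*
2. *the set of pairs $(A,j)$ where $A=\vec B\supset p\in\mathcal H$ and $j$ is an argument position of $A$;*
3. *the set of triples $(A,j,i)$ where $(A,j)$ is such a pair and $i$ is an argument position of $B_j$.*

*Proof.* Draw $\vec A\supset p$ as a tree with root $p$ and immediate subtrees $A_i$. The formulas of $\sigma$ have $n$ nodes in total. For each $A\in\mathcal H$, choose a node whose subtree is $A$. The three sets then correspond to the chosen nodes, their children and their grandchildren. Each correspondence is injective, because a node has at most one parent. ∎

## 3 Finitary representation of linear size

We first define the extended calculus. The Horn case then isolates the problem of expressing mutual recursion by unary fixed points. The full case adds the treatment of growing contexts.

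### 3.1 The finitary calculus

**Definition 3 (Sum substitution).** A *sum substitution* $\rho$ maps each variable to a finite sum, that is, a multiset, of variables, with $\rho(y)=y$ for all but finitely many $y$. It acts on forests by

$$
\rho(\lambda x^A.F)=\lambda x^A.\rho F,
\qquad
\rho\Big(\sum_i y_i\langle F_{ij}\rangle_j\Big)=\sum_i\ \sum_{w\in\rho(y_i)}w\langle\rho F_{ij}\rangle_j .
$$

In the first clause, $x$ is chosen so that $\rho(x)=x$ and $x$ occurs in no $\rho(y)$ with $y\ne x$. We call $\rho$ *non-erasing* if no $\rho(y)$ is empty.

We write $[y+x/y]$, $[\mathbb O/y]$ and so on for particular substitutions. The substitution $[\mathbb O/y]$ is the *co-weakening* of $y$. Co-contraction in the version of [10] is a non-erasing sum substitution.

Composition is defined by $(\rho\rho')(y)=\sum_{w\in\rho'(y)}\rho(w)$. Induction on depth gives the following facts:

- $\rho(\rho'F)=(\rho\rho')F$, and the identity acts trivially;
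- $\rho$ preserves $\equiv_d$;
- $\rho F$ depends only on the values of $\rho$ on the free variables of $F$.

The *finitary terms* are given inductively by

$$
\begin{array}{lrcl}
\text{(terms)}&N&::=&\lambda x^A.N\mid M\\
\text{(sums)}&M&::=&\mathbb O\mid y\langle N_1,\dots,N_k\rangle\mid M+M\mid\rho M\mid X\mid\mathsf{gfp}\,X.M .
\end{array}
$$

An occurrence of $X$ is *guarded* in a term if it lies inside an alternative of that term. In $\mathsf{gfp}\,X.M$, all free occurrences of $X$ must be guarded in $M$. We do not identify finitary terms up to renaming of λ-bound variables. A term is *non-erasing* if all its substitutions are.

The *size* $\|T\|$ of a term is the number of nodes of its syntax tree, plus, for each occurrence of a substitution $\rho$, the number

$$\sum_{y:\ \rho(y)\neq y}\big(1+\text{number of summands of }\rho(y)\big).$$

So substitutions are paid for in full each time they occur. The annotation of an abstraction is part of its node. In our constructions it is a subformula of the given sequent, so spelling it out would cost a factor of at most $O(n)$. For basic terms, our bounds hold whether or not annotations are counted.

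**Definition 4 (Interpretation).** An *environment* $\xi$ maps finitely many fixpoint variables to forests that are sums. For terms whose free fixpoint variables are in the domain of $\xi$, the interpretation $[\![\cdot]\!]_\xi$ commutes with abstraction, alternatives, $\mathbb O$ and $+$, and

$$
[\![X]\!]_\xi=\xi(X),\qquad[\![\rho M]\!]_\xi=\rho[\![M]\!]_\xi,
$$

$$
[\![\mathsf{gfp}\,X.M]\!]_\xi=\text{the unique sum }F\text{ with }F=[\![M]\!]_{\xi[X\mapsto F]} .
$$

For closed $T$ we write $[\![T]\!]$.

**Lemma 5.** *The interpretation is well defined, and the following hold.*

1. *Every free variable of $[\![T]\!]_\xi$ is written in $T$ or is free in a value of $\xi$.*
2. *Suppose that $\xi(X)\equiv_d\xi'(X)$ for every $X$ free in $T$, and $\xi(X)\equiv_{d+1}\xi'(X)$ whenever $X$ has an unguarded free occurrence. Then $[\![T]\!]_\xi\equiv_{d+1}[\![T]\!]_{\xi'}$.*

*Proof.* By induction on $T$. Abstraction, sum and substitution preserve every $\equiv_d$, and forming an alternative gains one level. This settles all cases but $\mathsf{gfp}\,X.M$.

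In that case, consider the map $F\mapsto[\![M]\!]_{\xi[X\mapsto F]}$. By item 1 for $M$, it preserves the complete space of sums whose free variables are written in $M$ or free in a value of $\xi$. By item 2 and guardedness, it is a contraction. So it has a fixed point in that space, and any two of its fixed points agree to every depth. Finally, let $F,F'$ be the fixed points for $\xi,\xi'$. For $e\le d$, item 2 for $M$ shows that $F\equiv_eF'$ implies $F\equiv_{e+1}F'$. Hence $F\equiv_{d+1}F'$. ∎

### 3.2 Equivalence of the representations: Horn case

A context is *Horn* if all arguments of its formulas are atoms. For such a context, (1) is a system with one equation for each atom. The usual way to turn a system into nested unary fixed points, due to Bekić [3], copies equations repeatedly.

Instead, we write all right-hand sides once, in a single sum. We then select one of them by moving the heads of all the others to variables that will be co-weakened.

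Let $V_1,\dots,V_m$ be disjoint finite sets of variables, with $m\geq1$. For each $y$ in their union $V$, take a fresh copy $\hat y$. Let $\pi_i$ exchange $y$ and $\hat y$ for all $y\in V_i$, and let $\pi_{m+1}$ be the identity. Let $K_i$ be a sum of alternatives whose outermost heads are in $V_i$ and whose free fixpoint variables are among $X_1,\dots,X_m$. Define

$$
U_{m+1}=\sum_{j=1}^m\pi_jK_j,
\qquad
U_i=\mathsf{gfp}\,X_i.(\pi_i\pi_{i+1})U_{i+1}\quad(1\le i\le m). \tag{2}
$$

**Lemma 6 (Selection).** *The term $U_1$ is closed and has size $O(m+\#V+\sum_i\|K_i\|)$. There is an environment $\xi$ with $\xi(X_1)=[\![U_1]\!]$ such that, for $1\le i\le m$:*

1. *$\xi(X_i)=\pi_i[\![U_{m+1}]\!]_\xi$;*
2. *$\theta\,\xi(X_i)=\theta\,[\![K_i]\!]_\xi$ for every sum substitution $\theta$ that maps all the copies $\hat y$ to $\mathbb O$.*

*Proof.* The $X_i$ occur only inside the alternatives of the $K_j$, so they are guarded. Each $K_i$ is written once. Each $\pi_i$ has size $4\cdot\#V_i$ and contributes to at most three substitutions. This gives the size bound.

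Let $\xi_0$ be empty. For $i=1,\dots,m$ put $F_i=[\![U_i]\!]_{\xi_{i-1}}$ and $\xi_i=\xi_{i-1}[X_i\mapsto F_i]$. Put $\xi=\xi_m$ and $F_{m+1}=[\![U_{m+1}]\!]_\xi$. The fixed-point equation for $U_i$ reads

$$F_i=\pi_i\pi_{i+1}[\![U_{i+1}]\!]_{\xi_i}=\pi_i\pi_{i+1}F_{i+1}.$$

Each $\pi_{i+1}$ is an involution and $\pi_{m+1}$ is the identity. So downward induction on $i$ gives $F_i=\pi_iF_{m+1}$, which is item 1.

Consequently,

$$\theta F_i=\sum_{j=1}^m(\theta\pi_i\pi_j)[\![K_j]\!]_\xi .$$

If $j\ne i$ and $y\in V_j$, then $(\theta\pi_i\pi_j)(y)=(\theta\pi_i)(\hat y)=\theta(\hat y)=\mathbb O$. So the summand for $j$ is empty. The summand for $j=i$ is $\theta[\![K_i]\!]_\xi$, since $\pi_i\pi_i$ is the identity. ∎

**Theorem 7 (Linear equivalence for the Horn fragment).** *If $\Gamma$ is Horn and $\Gamma\Rightarrow p$ has size $n$, then $\mathcal S(\Gamma\Rightarrow p)$ is denoted by a closed finitary term of size $O(n)$.*

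*Proof.* List the atoms of the sequent as $p=p_1,\dots,p_m$. Let $V_i$ consist of the variables whose formula has target $p_i$. Let $K_i$ have one summand $y\langle X_{l_1},\dots,X_{l_k}\rangle$ for each declaration $y:p_{l_1}\supset\cdots\supset p_{l_k}\supset p_i$. Let $\theta$ map the copies to $\mathbb O$ and fix all other variables.

By Lemma 6, the forests $G_i=\theta\,\xi(X_i)$ satisfy $G_i=\sum y\langle G_{l_1},\dots,G_{l_k}\rangle$, with the sum taken over the same declarations. These equations determine their solution to every depth, and the forests $\mathcal S(\Gamma\Rightarrow p_i)$ satisfy them. So $\theta U_1$ is the required term. ∎

### 3.3 Equivalence of the representations: full implicational case

Now the context grows during the search. For each $A\in\mathcal H$ we use one variable $h_A$, which stands for the sum of all hypotheses of type $A$ currently available. This sum may be empty, so the same equation can serve for all contexts.

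**Definition 8 (Linear representation).** Let $\sigma=(\Gamma\Rightarrow\vec C\supset p_1)$ have atoms $p_1,\dots,p_m$, and let $\Delta_0=\Gamma,\vec u:\vec C$. Take fresh variables $o$ and $h_A$ for $A\in\mathcal H$. For $B=A_1\supset\cdots\supset A_k\supset p_l$ with all $A_i\in\mathcal H$, take fresh $x_1,\dots,x_k$ and put

$$
\mathsf{call}(B)=\lambda x_1^{A_1}\cdots x_k^{A_k}.\,\delta_BX_l,
\qquad
\delta_B(h_A)=h_A+\sum_{i:\ A_i=A}x_i .
$$

The substitution $\delta_B$ fixes all variables other than $h_{A_1},\dots,h_{A_k}$. Let $V_i$ consist of the $h_A$ such that $A$ has target $p_i$, and let

$$K_i=\sum_{A=\vec B\supset p_i\,\in\,\mathcal H}h_A\langle\mathsf{call}(B_j)\rangle_j .$$

Form $U_1$ as in (2). Let $\iota$ map $h_A$ to the sum of the variables of type $A$ in $\Delta_0$, or to $o$ if there are none. Let it map every $\hat h_A$ to $o$ and fix all other variables. Finally, put

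$$\mathcal L(\sigma)=\lambda\vec u^{\vec C}.\,[\mathbb O/o](\iota\,U_1).$$

**Example 9.** Consider the doubly negated Peirce law $A_1\supset q$ studied in [9], where

$$A_1=(A_2\supset p)\supset q,\qquad A_2=(p\supset q)\supset p,\qquad A_3=p .$$

Here $\mathcal H=\{A_1,A_2,A_3\}$, $p_1=q$ and $p_2=p$. Writing $h_i$ for $h_{A_i}$, we get

$$
K_1=h_1\langle\lambda y^{A_2}.[h_2+y/h_2]X_2\rangle,
\qquad
K_2=h_2\langle\lambda z^p.[h_3+z/h_3]X_1\rangle+h_3\langle\rangle .
$$

The representation is

$$
\lambda u^{A_1}.[\mathbb O/o]\,\iota\ \mathsf{gfp}\,X_1.(\pi_1\pi_2)\,\mathsf{gfp}\,X_2.\,\pi_2(\pi_1K_1+\pi_2K_2),
$$

where $\iota(h_1)=u$ and $\iota$ sends $h_2,h_3,\hat h_1,\hat h_2,\hat h_3$ to $o$. On the first visit to the goal $p$, the variable $h_3$ stands for the empty sum and its alternative disappears. Each later visit gives it one more summand.

**Theorem 10 (Linear equivalence).** *For every implicational sequent $\sigma$ of size $n$, the finitary term $\mathcal L(\sigma)$ is closed, has size $O(n)$, and satisfies*

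$$[\![\mathcal L(\sigma)]\!]=\mathcal S(\sigma).$$

*All its substitutions are non-erasing, except for one co-weakening of one variable.*

*Proof.* If $B$ has $k$ arguments, then $\mathsf{call}(B)$ has size $O(k+1)$. By Lemma 2, the $K_i$ have total size $O(n)$, and so does $U_1$ by Lemma 6. The substitution $\iota$ has size $O(n)$, because $\mathcal H$ and $\Delta_0$ have at most $n$ elements each. The only erasing substitution is $[\mathbb O/o]$.

Let $\xi$ be given by Lemma 6, and write $F_i=\xi(X_i)$. Let $\Delta$ be a context with $|\Delta|\subseteq\mathcal H$. Say that $\theta$ *fits* $\Delta$ if, for all $A\in\mathcal H$,

$$\theta(h_A)=\sum_{(y:A)\in\Delta}y\qquad\text{and}\qquad\theta(\hat h_A)=\mathbb O .$$

Nothing is required of $\theta$ on other variables. We prove by induction on $d$ that

$$
\theta F_i\equiv_d\mathcal S(\Delta\Rightarrow p_i)\quad\text{for all }i,\ \text{all such }\Delta,\ \text{and all }\theta\text{ that fit }\Delta. \tag{3}
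$$

The case $d=0$ is trivial. For the step, Lemma 6(2) gives

$$
\theta F_i=\theta[\![K_i]\!]_\xi=\sum_{(y:\vec B\supset p_i)\in\Delta}y\big\langle\theta[\![\mathsf{call}(B_j)]\!]_\xi\big\rangle_j . \tag{4}
$$

Every declaration of $\Delta$ with target $p_i$ appears here exactly once, since $|\Delta|\subseteq\mathcal H$ and $\theta$ fits $\Delta$.

Consider an argument $B_j=\vec A\supset p_l$. Renaming the bound variables $\vec x$ of the forest $[\![\mathsf{call}(B_j)]\!]_\xi$ to entirely fresh variables $\vec z$, we obtain

$$
\theta[\![\mathsf{call}(B_j)]\!]_\xi=\lambda\vec z^{\vec A}.\,\theta'F_l,
\qquad\theta'=\theta\,[\vec z/\vec x]\,\delta_{B_j}.
$$

For every $A\in\mathcal H$ we have

$$\theta'(h_A)=\theta(h_A)+\sum_{r:\ A_r=A}z_r\qquad\text{and}\qquad\theta'(\hat h_A)=\mathbb O.$$

The formulas $\vec A$ belong to $\mathcal H$, so $\theta'$ fits $\Delta,\vec z:\vec A$. By the induction hypothesis,

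$$\lambda\vec z^{\vec A}.\,\theta'F_l\ \equiv_d\ \lambda\vec z^{\vec A}.\,\mathcal S(\Delta,\vec z:\vec A\Rightarrow p_l)\ =\ \mathcal S(\Delta\Rightarrow B_j).$$

Comparing (4) with (1) gives (3) for $d+1$.

The composite $[\mathbb O/o]\,\iota$ fits $\Delta_0$, and $F_1=[\![U_1]\!]$. Hence $[\![\mathcal L(\sigma)]\!]=\lambda\vec u^{\vec C}.\mathcal S(\Delta_0\Rightarrow p_1)=\mathcal S(\sigma)$. ∎

At the price of quadratic size, one can stay closer to the shape of basic terms and use only one fixed point.

**Corollary 11 (One fixed point).** *The solution space of every implicational sequent of size $n$ is denoted by a closed term of size $O(n^2)$ of the form*

$$\lambda\vec u^{\vec C}.\,\rho\ \mathsf{gfp}\,X.\,E_1+\cdots+E_r,$$

*where $r\le n$ and every argument of every alternative $E_i$ has the form $\lambda\vec x^{\vec A}.\rho'X$.*

*Proof.* Let $G=[\![U_{m+1}]\!]_\xi$, so that $F_l=\pi_lG$ by Lemma 6(1). Write $B_j=\vec A_j\supset p_{l_j}$. Pushing $\pi_i$ into the alternatives of $K_i$ gives

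$$
G=\sum_i\ \sum_{A=\vec B\supset p_i\,\in\,\mathcal H}\hat h_A\big\langle\lambda\vec x_j^{\vec A_j}.(\pi_i\,\delta_{B_j}\pi_{l_j})G\big\rangle_j .
$$

Take the right-hand side, with $X$ in place of $G$, as the body of the fixed point, and take $\rho=[\mathbb O/o]\,\iota\,\pi_1$. By uniqueness the fixed point is $G$, so the term denotes $[\![\mathcal L(\sigma)]\!]$. It contains at most $n+1$ substitutions, each of size $O(n)$. ∎

Other connectives can be treated through the standard encoding of rules as hypotheses [13]. Consider a proof system with finitely many rules of the form

$$
\frac{(y_1:D_1),\dots,(y_l:D_l)\in\Delta\qquad\Delta,\vec x_j:\vec D'_j\vdash W_j\quad(1\le j\le k)}{\Delta\vdash W}\ ,
$$

where the formulas shown are fixed and the context $\Delta$ is arbitrary. Write a derivation that ends with the rule $R$ as

$$R\langle y_1\langle\rangle,\dots,y_l\langle\rangle,\lambda\vec x_1.t_1,\dots,\lambda\vec x_k.t_k\rangle,$$

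where the $t_j$ represent the subderivations.

**Corollary 12 (Other connectives).** *In such a system, the derivations of a sequent, so written, are the finite members of $[\![T]\!]$ for a closed finitary term $T$. Its size is linear in the total number of formulas listed in the rules and in the sequent.*

*Proof.* Regard each formula as an atom, using different atoms for the two sides of $\vdash$. Add to the context of the sequent, for each rule $R$, the declaration

$$R:\ D_1\supset\cdots\supset D_l\supset(\vec D'_1\supset W_1)\supset\cdots\supset(\vec D'_k\supset W_k)\supset W .$$

A proof of a left atom can only be a hypothesis. A proof of a right atom can only be a rule variable applied to hypotheses and to proofs of the premises. By induction, the proofs of the resulting implicational sequent are exactly the derivations. Apply Theorem 10. ∎

For example, take the cut-free sequent calculus for full intuitionistic propositional logic in which left rules keep their principal formula. For a sequent with $n$ symbols, the subformula property leaves $O(n^2)$ rules, each listing a bounded number of formulas. So the encoded derivations have a representation of size $O(n^2)$.

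## 4 Finitary representation without co-weakening

We first introduce systems of equations, in order to separate the effect of sharing from that of co-weakening. We then prove upper bounds and matching lower bounds.

### 4.1 Systems of equations

A *system* consists of a main term and finitely many equations $X=M_X$, one for each fixpoint variable used. None of its terms contains $\mathsf{gfp}$, and the relation "$Y$ occurs unguarded in $M_X$" must have no cycle. The size of a system is the total size of its terms.

Suppose there are $r$ equations. By Lemma 5 and acyclicity, the $r$-th iterate of the associated map on environments is a contraction. So the equations have a unique solution. The system denotes the interpretation of its main term under that solution.

In a system, the *value* of an occurrence of a subterm is its interpretation under the solution. In a closed term, basic or not, values are defined from the root downwards: an occurrence is interpreted in the environment that gives each fixpoint variable in scope the value of its binder. Thus a binder and its body have the same value.

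The next result shows that co-weakening adds succinctness, but no forests beyond those denoted by non-erasing systems.

**Proposition 13 (Elimination of co-weakening).** *For every closed finitary term $T$, the forest $[\![T]\!]$ is denoted by a non-erasing system of size $2^{O(\|T\|)}$.*

*Proof.* Rename the fixpoint variables apart. Working from the inside out, replace each $\mathsf{gfp}\,X.M$ by $X$ and record the equation $X=M$. A cycle of unguarded dependencies would give the outermost variable on the cycle an unguarded occurrence in its own body. So we obtain a system, of size $O(\|T\|)$. The values of the binders form its solution $\xi$, so it denotes $[\![T]\!]$.

Let $V$ be the set of term variables written in this system. For $Z\subseteq V$, let $\varepsilon_Z$ co-weaken the variables in $Z$. We define a translation $(\cdot)^Z$ that commutes with $\mathbb O$ and $+$, sends $X$ to a new variable $X^Z$, and satisfies

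$$
(\lambda x^A.N)^Z=\lambda x^A.N^{Z\setminus\{x\}},
\qquad
(y\langle N_j\rangle_j)^Z=\begin{cases}\mathbb O&\text{if }y\in Z\\ y\langle N_j^Z\rangle_j&\text{otherwise,}\end{cases}
\qquad
(\rho M)^Z=\rho'M^{Z'} .
$$

Here $Z'$ consists of the $y\in V$ such that all summands of $\rho(y)$ lie in $Z$. The substitution $\rho'$ fixes the variables in $Z'$, and maps every other $y$ to $\rho(y)$ with the summands in $Z$ deleted. It is non-erasing, it is no larger than $\rho$, and $\varepsilon_Z\rho=\rho'\varepsilon_{Z'}$.

Put $\xi'(X^Z)=\varepsilon_Z\,\xi(X)$. Induction on $N$ gives $[\![N^Z]\!]_{\xi'}=\varepsilon_Z[\![N]\!]_\xi$. Hence $\xi'$ solves the equations $X^Z=M_X^Z$. They are acyclic, since their unguarded dependencies project to the old ones. Translating the main term with $Z=\emptyset$ gives the required system. ∎

### 4.2 Upper bounds

**Lemma 14.** *If $\sigma$ has size $n$, then $\mathcal F(\sigma)$ has size $2^{O(n^2\log n)}$.*

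*Proof.* Contexts increase along a branch of $\mathcal F(\sigma)$, so the test $\Theta\subseteq\Gamma$ in its definition always succeeds. The pairs $(|\Delta|,p)$ at the fixed-point binders of a branch are therefore distinct. Their first components form a chain of subsets of $\mathcal H$, so a branch has at most $n(n+1)$ such binders.

Each recursive call adds at most $n$ declarations, so every context has $O(n^3)$ declarations. Hence each call makes $O(n^4)$ immediate recursive calls, and there are $n^{O(n^2)}$ calls in all. Each contributes polynomially many symbols, annotations included. ∎

**Lemma 15.** *If $\sigma$ has size $n$, then $\mathcal S(\sigma)$ is denoted by a non-erasing system of size $2^{O(n)}$, and by a closed non-erasing term of size $2^{O(n^2)}$.*

*Proof.* We use the notation of Definition 8. For $\mathcal A\subseteq\mathcal H$ and an atom $p$ of $\sigma$, take the equation

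$$
X_{\mathcal A,p}=\sum_{A=\vec B\supset p\,\in\,\mathcal A}h_A\big\langle\lambda\vec x_j^{\vec A_j}.\,\delta_{\mathcal A,B_j}X_{\mathcal A\cup\{\vec A_j\},\,q_j}\big\rangle_j,
\qquad B_j=\vec A_j\supset q_j .
$$

Here $\delta_{\mathcal A,B}$ is $\delta_B$, except that the summand $h_{A'}$ is omitted from $\delta_B(h_{A'})$ when $A'$ is an argument of $B$ outside $\mathcal A$. That sum still contains a bound variable, so the substitution is non-erasing. There are at most $n2^n$ equations, each of size $O(n)$.

Let $F_{\mathcal A,p}$ be the solution. We claim that $\theta F_{\mathcal A,p}=\mathcal S(\Delta\Rightarrow p)$ whenever $|\Delta|=\mathcal A$ and $\theta(h_A)=\sum_{(y:A)\in\Delta}y$ for all $A\in\mathcal A$. Indeed, unfolding the equation gives one alternative for each declaration of $\Delta$ with target $p$. With fresh $\vec z_j$, its $j$-th argument is

$$\lambda\vec z_j^{\vec A_j}.\,\theta'F_{\mathcal A\cup\{\vec A_j\},q_j},\qquad\theta'=\theta[\vec z_j/\vec x_j]\delta_{\mathcal A,B_j}.$$

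The substitution $\theta'$ satisfies the assumption of the claim for $\Delta,\vec z_j:\vec A_j$. So the claim follows by induction on depth, as in (3).

As main term take $\lambda\vec u^{\vec C}.\theta_0X_{v_0}$, where $v_0=(|\Delta_0|,p_1)$. The substitution $\theta_0$ maps $h_A$ to $\sum_{(y:A)\in\Delta_0}y$ for $A\in|\Delta_0|$ and fixes all other variables. It is non-erasing. This proves the first statement.

For the second, we unfold the system. Let $v$ be an index $(\mathcal A,p)$ and $I$ a set of indices. If $v\in I$, put $T(v,I)=X_v$. Otherwise let $T(v,I)$ be $\mathsf{gfp}\,X_v$ followed by the right-hand side for $v$, with each $X_w$ replaced by $T(w,I\cup\{v\})$. If $\xi(X_w)=F_w$ for all $w\in I$, then $[\![T(v,I)]\!]_\xi=F_v$. This follows by induction on the number of indices outside $I$, since the induction hypothesis shows that $F_v$ solves the fixed-point equation. So we may replace $X_{v_0}$ by $T(v_0,\emptyset)$ in the main term.

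It remains to count the binders of $T(v_0,\emptyset)$. They correspond to the paths from $v_0$ without repeated vertices in the dependency graph of the system. The edges of this graph are labelled by the pairs $(A,j)$ of Lemma 2, so there are at most $n$ labels.

Cut such a path into maximal segments on which the source vertices of the edges have the same first component. There are at most $n+1$ segments. Within a segment, the source vertices have distinct atoms, and the label $(A,j)$ can only leave a vertex whose atom is the target of $A$. So a segment is determined by its first vertex and its set of labels. Hence there are at most $(2^n)^{n+1}$ paths, and each contributes $O(n)$ to the size. ∎

### 4.3 Lower bounds

The *length* of a proof term is its number of nodes $y\langle\cdots\rangle$. Its *skeleton* is obtained by erasing all term variables, keeping the tree structure and the formula annotations. Let $\mathrm{Sk}(F)$ be the set of skeletons of the finite members of $F$. A *thread* is a proof term in which every head has at most one argument.

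**Lemma 16 (Invariance of skeletons).** *If $\Phi$ is a non-erasing sum substitution or a co-contraction, then $\mathrm{Sk}(\Phi F)=\mathrm{Sk}(F)$.*

*Proof.* The operation sends $\lambda x^A.F'$ to $\lambda x^A.\Phi'F'$, for an operation $\Phi'$ of the same kind. It sends each alternative $y\langle F_j\rangle_j$ to a non-empty sum of alternatives $w\langle\Phi F_j\rangle_j$. Induction on a skeleton, for all $\Phi$ and $F$ at once, shows that it belongs to one side iff it belongs to the other. ∎

Without co-weakening, a shortest member therefore never goes around a loop.

**Lemma 17 (Shortest members).** *Let $T$ be a closed term that is basic or non-erasing. Let $t$ be a finite member of $[\![T]\!]$ of least length, and suppose that $t$ is a thread. Then some path in the syntax tree of $T$, from the root to an alternative without arguments, spells a thread with the skeleton of $t$. If $T$ is basic, some such path spells $t$ itself.*

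*Proof.* We descend from the root, maintaining a thread $t'$ that is a shortest member of the value of the current occurrence. Initially $t'=t$.

- At $\lambda x^A.N$, write $t'=\lambda x^A.t''$ and continue with $N$ and $t''$.
- At a $\mathsf{gfp}$, pass to its body, which has the same value.
- At a sum, pass to a summand whose value has $t'$ as a member. It is a shortest member there too.
- At $\rho M$, pass to $M$ and replace $t'$ by a member of the value of $M$ with the same skeleton. By Lemma 16, such a member exists and is shortest.
- At $y\langle N\rangle$, write $t'=y\langle t''\rangle$ and continue with $N$ and $t''$. The member $t''$ is shortest, since otherwise $t'$ could be shortened.
- At $y\langle\rangle$, stop.

We cannot reach $\mathbb O$ or an alternative with several arguments. Suppose we reach a fixpoint variable. Its value is the value of its binder, or a co-contraction of it. By Lemma 16, the shortest members of these two values have the same length. But the binder was visited earlier, and by guardedness we have since passed an alternative. The length of $t'$ drops at each alternative and never increases, a contradiction.

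So the descent ends at an alternative without arguments. The abstractions and heads along the path spell a thread with the skeleton of $t$. For basic $T$ the case $\rho M$ does not arise, so they spell $t$. ∎

The two families of hard sequents use distinct atoms $c,s,r_0,r_1,\dots$ and the formulas

$$P_i=r_i\supset r_{i-1},\qquad Q_i=(s\supset r_i)\supset r_{i-1}\qquad(i\ge1).$$

Both reduce the goal $r_{i-1}$ to $r_i$. A skeleton shows which one was used, because only $Q_i$ is followed by an abstraction of type $s$.

**Lemma 18 (Lower bounds for terms).** *For each $k\ge1$ there is a sequent $\sigma_k$ of size $7k+2$ with the following property. Let $T$ be a closed term such that the finite members of $[\![T]\!]$ are exactly the proofs of $\sigma_k$.*

1. *If $T$ is basic, it has at least $2^{k^2}(k!)^k$ occurrences of alternatives.*
2. *If $T$ is non-erasing, it has at least $2^{k^2}$ occurrences of alternatives.*

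*Proof.* Put

$$
D=(P_1\supset Q_1\supset\cdots\supset P_k\supset Q_k\supset r_0)\supset c,
$$

$$
J_k=r_k,\qquad J_j=(J_{j+1}\supset c)\supset r_k\quad(1\le j<k),
$$

and let $\sigma_k=(f:D,\ g:J_1\Rightarrow c)$. Its size is $(5k+2)+(2k-1)+1=7k+2$.

Every hypothesis that can arise has at most one argument, so all proofs are threads. A proof consists of *rounds*, each of length $k+2$:

- At the goal $c$, it uses $f$ and binds one new variable of each type $P_i$ and $Q_i$.
- For $i=1,\dots,k$, at the goal $r_{i-1}$, it uses a variable of type $P_i$ or $Q_i$.
- At the goal $r_k$, it uses a variable of some type $J_j$. If $j=k$, the proof ends. Otherwise it binds a variable of type $J_{j+1}$, and a new round starts.

The atom $s$ is never a goal, so there are no other possibilities.

A hypothesis of type $J_{j+1}$ becomes available only after one of type $J_j$ has been used. So the shortest proofs have exactly $k$ rounds, and round $j$ ends with the only variable of type $J_j$ then available. In round $j$ there are $j$ variables of each type $P_i$ and $Q_i$, which gives $(2j)^k$ ways to complete the round. The number of shortest proofs is thus

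$$\prod_{j=1}^k(2j)^k=2^{k^2}(k!)^k .$$

Their skeletons record the $k^2$ choices between $P_i$ and $Q_i$, so there are $2^{k^2}$ distinct skeletons. A path from the root of a syntax tree is determined by its endpoint. Both bounds now follow from Lemma 17. ∎

For systems, paths may merge, and we use a fooling-set argument in the style of [4].

**Lemma 19 (Lower bound for systems).** *For each $k\ge1$ there is a sequent $\tau_k$ of size $9k+2$ with the following property. Every non-erasing system whose denotation has exactly the proofs of $\tau_k$ as finite members has at least $2^k$ occurrences of alternatives.*

*Proof.* The goal of $\tau_k$ is $r_0$. Its context consists of $e:r_{2k}$ and, for $1\le i\le k$,

$$a_i:(P_{k+i}\supset r_i)\supset r_{i-1},\qquad b_i:(Q_{k+i}\supset r_i)\supset r_{i-1}.$$

A proof first chooses $a_i$ or $b_i$ for each $i$, thereby assuming $P_{k+i}$ or $Q_{k+i}$. It must then use these $k$ assumptions in order and end with $e$. So there is exactly one proof for each $w\in\{a,b\}^k$.

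Write its skeleton as $\alpha_w[\beta_w]$, where $\alpha_w$ consists of the first $k$ applications with the abstractions that follow them, and $\beta_w$ is the rest. The annotations in $\alpha_w$ determine $w$. So do the positions of the abstractions of type $s$ in $\beta_w$. Hence $\alpha_w[\beta_{w'}]$ is the skeleton of a proof only if $w=w'$.

For an occurrence $N$ in the system, write $\mathrm{Sk}(N)$ for the skeleton set of its value. By Lemma 16,

$$
\mathrm{Sk}(\rho M)=\mathrm{Sk}(M),\qquad\mathrm{Sk}(X)=\mathrm{Sk}(M_X),\qquad\mathrm{Sk}(M+M')=\mathrm{Sk}(M)\cup\mathrm{Sk}(M').
$$

An abstraction, or an alternative with one argument, adds the corresponding node to each skeleton of its subterm.

Follow $\alpha_w[\beta_w]$ from the main term through these equations. By acyclicity, only finitely many steps occur between successive alternatives. After consuming $\alpha_w$, we therefore reach an occurrence $E_w$ of an alternative with $\beta_w\in\mathrm{Sk}(E_w)$. Reading the same steps backwards shows that $\alpha_w[\beta]$ belongs to the skeleton set of the main term for every $\beta\in\mathrm{Sk}(E_w)$. If $E_w=E_{w'}$, then $\alpha_w[\beta_{w'}]$ is the skeleton of a proof, so $w=w'$. The $2^k$ occurrences $E_w$ are thus distinct. ∎

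**Theorem 20 (Worst-case sizes).** *Over all implicational sequents $\sigma$ of size at most $n$, the maximum size of a smallest representation of $\mathcal S(\sigma)$ is*

1. *$2^{\Theta(n^2\log n)}$ for closed basic terms, sums being read as sets;*
2. *$2^{\Theta(n^2)}$ for closed non-erasing terms;*
3. *$2^{\Theta(n)}$ for non-erasing systems;*
4. *$\Theta(n)$ for arbitrary closed finitary terms.*

*The same bounds hold if the denotation is only required to have the proofs of $\sigma$ as its finite members.*

*Proof.* The upper bounds follow from Theorem 1 with Lemma 14, from Lemma 15, and from Theorem 10. In each case the representation denotes $\mathcal S(\sigma)$ itself.

It suffices to prove the lower bounds under the weaker requirement. For items 1 and 2, apply Lemma 18 with $k=\lfloor(n-2)/7\rfloor$, noting that $\log\big((k!)^k\big)=\Theta(k^2\log k)$. For item 3, apply Lemma 19 with $k=\lfloor(n-2)/9\rfloor$. For item 4, consider $y_1:p,\dots,y_{n-1}:p\Rightarrow p$. Each $y_i$ must be free in the denoted forest, and so must be written in the term by Lemma 5(1). ∎

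## 5 Conclusion

With explicit sum substitutions, the solution space of an implicational sequent is denoted by a term of linear size. One co-weakening suffices for this. Without co-weakening, even simultaneous equations need exponential size.

Solution spaces, co-contraction and the finitary calculus are due to Espírito Santo, Matthes and Pinto [9], who developed them further in [10, 11, 12]. The unfolding in Lemma 15 and its correctness proof follow their treatment of the Horn case. We know of no earlier tight bounds on the size of these representations. Corollary 12 covers other connectives through an encoding of derivations, whereas [12] builds a dedicated calculus of forests for them.

The use of one name for all hypotheses with the same formula is well established. It underlies the grammars of Takahashi, Akama and Hirokawa [18], the work of Broda and Damas [5], and the scheme grammars of Dowek and Jiang [6]. The system in Lemma 15 is essentially such a grammar, with substitutions that restore the individual hypotheses.

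The closest predecessors of Theorem 10 are the inhabitation machines of Schubert, Dekkers and Barendregt [16]. Our variables $h_A$ play the role of their registers. These machines, and the pre-grammars of Alves and Broda [1], already describe the normal inhabitants of a type compactly, through a table of transitions or rules and a mechanism that records the available hypotheses. Theorem 10 adds that one tree-shaped term of linear size, with a compositional semantics, denotes the whole solution space. Passing from a graph to an expression can be exponentially expensive, as Ehrenfeucht and Zeiger showed for regular expressions [7]. Lemma 6 is what avoids such a cost here. The name co-weakening is borrowed from the differential nets of Ehrhard and Regnier [8].

A short representation does not make provability easier, since that problem is PSPACE-complete [17]. Also, the sum $U_{m+1}$ mixes alternatives with different targets. Its value need not be typable, although the denotation of the whole term is. We leave open whether linear size can be reached with unary fixed points when every subterm must be typable, and whether the quadratic bound of Corollary 11 is optimal for a single fixed point.

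## References

[1] S. Alves and S. Broda. A unifying framework for type inhabitation. *FSCD 2018*, LIPIcs 108, 5:1–5:16.

[2] A. Arnold and M. Nivat. The metric space of infinite trees. Algebraic and topological properties. *Fundamenta Informaticae* 3, 1980.

[3] H. Bekić. Definable operations in general algebras, and the theory of automata and flowcharts. In *Programming Languages and Their Definition*, LNCS 177, 1984.

[4] J.-C. Birget. Intersection and union of regular languages and state complexity. *Information Processing Letters* 43, 1992.

[5] S. Broda and L. Damas. On long normal inhabitants of a type. *Journal of Logic and Computation* 15, 2005.

[6] G. Dowek and Y. Jiang. Enumerating proofs of positive formulae. *The Computer Journal* 52, 2009. arXiv:2305.01440.

[7] A. Ehrenfeucht and P. Zeiger. Complexity measures for regular expressions. *Journal of Computer and System Sciences* 12, 1976.

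[8] T. Ehrhard and L. Regnier. Differential interaction nets. *Theoretical Computer Science* 364, 2006.

[9] J. Espírito Santo, R. Matthes and L. Pinto. A coinductive approach to proof search. *FICS 2013*, EPTCS 126. arXiv:1309.0892.

[10] J. Espírito Santo, R. Matthes and L. Pinto. Inhabitation in simply typed lambda-calculus through a lambda-calculus for proof search. *Mathematical Structures in Computer Science* 29(8), 2019. arXiv:1604.02086.

[11] J. Espírito Santo, R. Matthes and L. Pinto. A coinductive approach to proof search through typed lambda-calculi. *Annals of Pure and Applied Logic* 172, 2021.

[12] J. Espírito Santo, R. Matthes and L. Pinto. Coinductive proof search for polarized logic with applications to full intuitionistic propositional logic. *TYPES 2020*, LIPIcs 188.

[13] R. Harper, F. Honsell and G. Plotkin. A framework for defining logics. *Journal of the ACM* 40, 1993.

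[14] H. Herbelin. A λ-calculus structure isomorphic to Gentzen-style sequent calculus structure. *CSL 1994*, LNCS 933.

[15] A. Kurz, D. Petrişan, P. Severi and F.-J. de Vries. Nominal coalgebraic data types with applications to lambda calculus. *Logical Methods in Computer Science* 9(4), 2013.

[16] A. Schubert, W. Dekkers and H. P. Barendregt. Automata theoretic account of proof search. *CSL 2015*, LIPIcs 41, 128–143.

[17] R. Statman. Intuitionistic propositional logic is polynomial-space complete. *Theoretical Computer Science* 9, 1979.

[18] M. Takahashi, Y. Akama and S. Hirokawa. Normal proofs and their grammar. *Information and Computation* 125, 1996.
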